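\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\mugen}{\mu_{\mathrm{gen}}}
\newcommand{\murec}{\mu_{\mathrm{rec}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
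\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The Sample Cost of Causality:\\ Sharp Horizon-Free Rates for Time Series Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much more data a time series generator needs to be accurate in causal Wasserstein distance than in ordinary Wasserstein distance. Suppose that the empirical measure of $N$ paths has expected Wasserstein error at most $\delta$. We prove that, for every integer $k\geq1$ and every $\eps>0$, a sample of $N^{k+\eps}\delta^{-2}$ paths suffices to generate a scenario tree at expected causal distance $O(\delta^{k/(k+1)})$ from the data law. The data law is an arbitrary law on the unit ball of path space. No regularity of its conditional distributions is assumed, and the constants depend neither on the number of dates nor on the number of assets. The result is sharp: in the worst case, no generator improves on this accuracy with fewer than $c(\delta^2N)^{k+1}$ paths. Hence, for non-integer $\rho>1$ and large $N$, the minimax causal error from $N^\rho$ paths is of order $\delta^{\lfloor\rho\rfloor/(\lfloor\rho\rfloor+1)}$. When complexity is measured by covering numbers of the support, the loss in the exponent of $\delta$ disappears. In particular, the minimax causal rate on supports of intrinsic dimension $s$ is $n^{-1/(s+2)+o(1)}$, uniformly in the horizon. The same bounds control the back-testing error of all adapted strategies at once.

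\medskip
\noindent\emph{Keywords:} causal Wasserstein distance, generative model, minimax rate, scenario tree\\
MSC (2020): 62G05, 49Q22, 90C15, 60B10
\end{abstract}

\section{Introduction}
\label{sect.intro}
A strategy optimized on synthetic market data exploits every predictable pattern in them, including those that the market does not have. Closeness in Wasserstein distance ($\W$-distance) gives no protection against this. The empirical measure is the standard example: it converges in $\W$-distance, but its first value typically reveals the whole path. Acciaio, Eckstein and Hou \cite{AEH24} therefore assess a generator by the causal Wasserstein distance ($\CW$-distance) from the data law $\mu$ to the generated law $\mugen$. They show that this distance bounds how optimistic $\mugen$ can be in convex control problems, and they bound it by the population loss of a causal autoencoder.

The reason for generating paths is that real ones are scarce. So one would like to know how many real paths it takes to make $\CW_1(\mu,\mugen)$ small. The available statistical guarantees discretize or smooth each of the $T$ dates, and they deteriorate quickly with $T$. For one asset, the rate in \cite{BBBW22} is $n^{-1/(T+1)}$, which says little at the $60$ dates used in \cite{AEH24}. Wasserstein rates behave differently. They depend on how many paths are needed to approximate $\mu$, and observing the same paths more often does not spoil them. We ask whether causality brings a curse of the horizon of its own, or whether every law that is easy to learn in $\W$-distance is also easy to learn in $\CW$-distance.

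We show that there is no such curse, and we find the exact exponents relating the two problems. Let $\delta_N(\mu)$ be the expected $\W_1$-error of the empirical measure of $N$ paths. For all $k\in\N$ and $\eps\in(0,1)$, we construct from $n$ paths a generated law with
\begin{equation}\label{eq:intro}
\E\big[\CW_1(\mu,\mugen)\big]\leq C\,\delta_N(\mu)^{\frac{k}{k+1}}+\sqrt{\frac{(CN^{1+\eps})^k}{n}}
\end{equation}
for \emph{every} law $\mu$ on the unit ball of path space (Theorem~\ref{thm:main}). The constant $C$ depends only on $\eps$. For large $N$, slightly more than $N$ paths thus turn a Wasserstein error $\delta$ into a causal error $\delta^{1/2}$, slightly more than $N^2$ paths give $\delta^{2/3}$, and so on. Every step of this staircase is present in the problem itself. Between $N^k$ and $N^{k+1}$, additional data do not improve the worst-case order of the error, whichever generator is used (Theorem~\ref{thm:lower} and Corollary~\ref{cor:stair}).

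The staircase is caused by rare moves of very different sizes. It disappears when we compare the two distances over all laws on a given set of paths. If these laws can be learned to $\W$-accuracy $\delta$ from $N$ paths, by any method, then they can be learned to $\CW$-accuracy $O(\delta)$ from $O(N^{1+\eps}\delta^{-2-\eps})$ paths (Corollary~\ref{cor:sets}).

Our generator is a causal autoencoder with finitely many latent states, and it is built in three steps.
\begin{enumerate}[(i)]
\item \textbf{From a fan to a tree:} given $N$ paths, we construct a random causal map with $O(N^{1+\eps})$ values that reconstructs, with high probability, any path close to one of them. The number of values must not depend on $T$, so the map cannot even record the dates at which it changes course. This is the main technical difficulty.
\item \textbf{Combining scales:} we merge $k$ such maps, working at different accuracies, into one causal map.
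\item \textbf{Learning the tree:} we estimate the branching probabilities from fresh paths, with an error that depends on the number of leaves and not on the depth.
\end{enumerate}

Like the guarantee in \cite{AEH24}, ours concerns the one-sided distance $\CW_1(\mu,\mugen)$, and we make no claim about the bicausal distance. Our results are about the number of independent training paths. We do not study running time.

\medskip
\noindent\textbf{Organization of the paper.} We close this section with earlier work and notation. Section~\ref{sect.gen} constructs the generator and proves the upper bounds. Section~\ref{sect.opt} contains the matching lower bounds. In Section~\ref{sect.rob} we draw the consequences for back-testing and treat the uniform norm on paths.

\paragraph{Related Literature.}
Pflug and Pichler \cite{PP16} observed that empirical measures are inconsistent for adapted distances. Backhoff, Bartl, Beiglb\"ock and Wiesel \cite{BBBW22} repaired this by rounding every date to a grid. For laws on $([0,1]^d)^T$ with Lipschitz kernels, they obtain the rates $n^{-1/(T+1)}$ for $d=1$, $n^{-1/(2T)}\log n$ for $d=2$, and $n^{-1/(dT)}$ for $d\geq3$. Unbounded laws are treated in \cite{AH24}. These are the closest results to ours, and we keep their scheme of a causal quantization followed by an empirical measure. They control the stronger bicausal distance and are preferable for regular laws when $dT$ is small. Their exponents and constants, however, depend on $d$ and $T$.

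Adapted distances are bounded by ordinary ones in \cite{BLPW24,AHP25}, in terms of the regularity of kernels or densities. The paper \cite{AHP25} also proves the sharp comparison of adapted and ordinary total variation, whose constant is $2T-1$. Empirical rates for discounted prefix costs on finite alphabets appear in \cite{HDH26}. For the role of covering numbers in ordinary Wasserstein rates, see \cite{Dud69,WB19}.

Building a scenario tree from a fan of paths is a classical task in stochastic programming \cite{HR09}. Recent quantitative work includes the tree approximations in nested distance of \cite{PP26}, and the ordinary and adapted quantization of It\^o processes in \cite{HY26a,HY26b}. In information theory, causal quantizers go back to \cite{NG82}. The distribution-free comparisons with non-causal coding in \cite{ZKE08,CH26} lose a fixed number of bits per date, which corresponds to a factor exponential in $T$ in the number of scenarios.

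The proofs use several known devices. These are the weighted majority algorithm \cite{LW94}, min-wise sampling \cite{Bro97}, a comparison of scales in the spirit of Lepski \cite{Lep90}, the heavy--light decomposition of trees \cite{ST83}, and Assouad's method \cite{Tsy09}. The splitting argument for the uniform norm is adapted from Indyk's nearest neighbor trees \cite{Ind01}.

\paragraph{Notation.}
A path is a vector $x=(x_1,\dots,x_T)\in\R^{dT}$, and $x_{1:t}=(x_1,\dots,x_t)$. We write $|\cdot|$ for the Euclidean norm on $\R^d$, and set
\[
\|x\|=\sum_{t=1}^T|x_t|,\qquad B_1=\{x\in\R^{dT}:\|x\|\leq1\}.
\]
As in \cite{AEH24}, the data law $\mu$ belongs to $\calP(B_1)$, the set of Borel probability measures on $B_1$. Other radii follow by scaling. The distance $\W_1$ refers to $\|\cdot\|$, and
\[
\delta_N(\mu)=\E\Big[\W_1\Big(\mu,\frac1N\sum_{i=1}^N\delta_{X^i}\Big)\Big],\qquad X^1,\dots,X^N\text{ i.i.d.\ with law }\mu.
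\]
A \emph{generator} maps $n$ i.i.d.\ paths from $\mu$, together with independent randomness, to a law $\mugen$ on $\R^{dT}$. A \emph{codebook} is a list $\calC=(y^1,\dots,y^N)$ of paths in $B_1$, with repetitions allowed, and $\dist(x,\calC)=\min_i\|x-y^i\|$. The symbol $\log$ is the natural logarithm. The constant $C$ may change from line to line, but never depends on $d$, $T$, $N$, $n$ or $\mu$.

\section{Causal generator}
\label{sect.gen}

\subsection{Causal distances}
A coupling of $X\sim\mu$ and $Y\sim\nu$ is \emph{causal} if, for every $t$, the variables $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. It is \emph{bicausal} if this also holds with $X$ and $Y$ exchanged.

\begin{definition}
The causal Wasserstein distance and the adapted total variation are
\[
\CW_1(\mu,\nu)=\inf_{\text{causal}}\E\|X-Y\|,\qquad \AV(\mu,\nu)=\inf_{\text{bicausal}}\sP(X\neq Y).
\]
\end{definition}

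On $\calP(B_1)$ we have $\W_1\leq\CW_1\leq2\AV$. Moreover, $\CW_1$ satisfies the triangle inequality \cite{Pam24}.

\paragraph{Causal maps.}
A Borel map $\Phi$ between path spaces is \emph{causal} if $\Phi(x)_t$ depends only on $x_{1:t}$. Its \emph{size} is the number of its values. A \emph{random causal map} depends in addition, measurably, on a seed that is independent of the data. Bounds on its size hold for every seed.

We will use the truncation $\Pi_R$ at radius $R>0$. It copies a path $z$ until the running sum of the $|z_t|$ would exceed $R$, shortens the current coordinate so that the sum equals $R$, and is zero afterwards. It is causal, and
\begin{equation}\label{eq:trunc}
\|\Pi_Rz\|\leq R,\qquad \|z-\Pi_Rz\|=(\|z\|-R)_+,\qquad \|x-\Pi_1z\|\leq2\|x-z\|\quad\text{for }x\in B_1.
\end{equation}

\paragraph{The generator of a causal map.}
Let $\Phi\colon B_1\to B_1$ be causal, and let $X^1,\dots,X^n$ be i.i.d.\ paths from $\mu$ that are independent of $\Phi$. We set
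\[
\murec=\Phi_\#\mu,\qquad \mugen=\frac1n\sum_{i=1}^n\delta_{\Phi(X^i)},\qquad \Lrec=\int\|x-\Phi(x)\|\,\mu(dx).
\]
Since $(X,\Phi(X))$ is a causal coupling, the triangle inequality gives
\begin{equation}\label{eq:E}
\CW_1(\mu,\mugen)\leq\calE:=\Lrec+2\AV(\murec,\mugen).
\end{equation}
All our upper bounds are bounds on $\calE$. Its second term is controlled by the size of $\Phi$ alone.

\begin{lemma}\label{lem:tree}
Let $\nu$ be supported on at most $M$ paths, and let $\nu_n$ be the empirical measure of $n$ i.i.d.\ paths from $\nu$. Then
\[
\E\big[\AV(\nu,\nu_n)\big]\leq\sqrt{\frac{M\log_2M}{n}}.
\]
\end{lemma}
\begin{proof}
The prefixes of the atoms of $\nu$ form a tree. For each internal node $v$, call one child of largest $\nu$-mass heavy and the other children light. There are fewer than $M$ light nodes. A light node has at most half the mass of its parent, so an atom $x$ passes through at most $\log_2(1/\nu(\{x\}))$ of them. Averaging over $x$ gives $\sum_{c\text{ light}}\nu(c)\leq\log_2M$.

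Couple $\nu$ and $\nu_n$ date by date. Use a maximal coupling of the two transition laws while the prefixes agree, and the independent coupling afterwards. This coupling is bicausal. Both paths reach $v$ with probability at most $\nu_n(v)$. They then separate with probability at most $\sum_c|\nu_n(c|v)-\nu(c|v)|$, where $c$ runs over the light children of $v$. Writing $v(c)$ for the parent of $c$, we get
\[
\AV(\nu,\nu_n)\leq\sum_{c\text{ light}}\big|\nu_n(c)-\nu(c|v(c))\,\nu_n(v(c))\big|.
\]
The expression inside the absolute value is an average of $n$ i.i.d.\ centered variables of variance at most $\nu(c)$. The expectation of the sum is therefore at most $\sum_{c\text{ light}}\sqrt{\nu(c)/n}$, and the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{From a scenario fan to a scenario tree}
\label{sect.fan}
Rounding a path to its nearest neighbor in a codebook requires knowledge of its future. The next proposition provides a causal substitute.

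\begin{proposition}\label{prop:one}
For every $\eps\in(0,1)$ there is $C=C(\eps)$ with the following property. For every codebook $\calC$ of $N$ paths and every $r>0$, there is a random causal map $\Phi\colon B_1\to B_1$ of size at most $CN^{1+\eps}$ such that
\begin{equation}\label{eq:one}
\sP\big(\|x-\Phi(x)\|>r\big)\leq\Big(\frac{C\dist(x,\calC)}{r}\Big)^{2+(\log N)/C}\qquad\text{for all }x\in B_1.
\end{equation}
\end{proposition}

The map works in stages. During a stage it follows the weighted majority of the codebook. The stage ends with a message, which determines its end time and the new weights. The output will be a function of the messages, so we need to show that few sequences of messages suffice.

\paragraph{Binary coding.}
Let $a,a'$ lie in the unit ball of $\R^d$. Under the uniform measure on $S^{d-1}\times[-1,1]$, the pairs $(v,c)$ for which exactly one of $\langle v,a\rangle>c$ and $\langle v,a'\rangle>c$ holds have mass proportional to $|a-a'|$. Any positive multiple of this measure is a Borel image of Lebesgue measure on an interval. We place $T$ such intervals side by side and call them blocks. For any $\gamma>0$, this gives a number $\Lambda$ and functions $\xi_x\colon(0,\Lambda]\to\{0,1\}$, jointly Borel in $x\in B_1$ and the argument, such that on the $t$-th block $\xi_x$ depends only on $x_t$, and
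\begin{equation}\label{eq:code}
\int_{\text{block }t}|\xi_x-\xi_y|=\gamma|x_t-y_t|.
\end{equation}
To decode a function $g\colon(0,\Lambda]\to\{0,1\}$, choose on each block a point of the unit ball whose code is nearest to $g$ in $L^1$, breaking ties lexicographically, and then apply $\Pi_1$. By \eqref{eq:trunc} and \eqref{eq:code}, the resulting path $\mathrm{De}(g)\in B_1$ satisfies
\begin{equation}\label{eq:decode}
\|x-\mathrm{De}(g)\|\leq\frac4\gamma\int_0^\Lambda|\xi_x-g|,\qquad x\in B_1.
\end{equation}
Its first $t$ coordinates depend only on the first $t$ blocks of $g$.

\paragraph{Clocks and cells.}
A stage starts from a time $s\in[0,\Lambda]$ and a probability vector $w=(w_1,\dots,w_N)$. Let $\bar\xi=\one\{\sum_iw_i\xi_{y^i}>1/2\}$ be the weighted majority. For $z\in B_1$, $u\in[s,\Lambda]$ and $c\geq0$, set
\[
D_z=(s,\Lambda]\cap\{\xi_z\neq\bar\xi\},\qquad a_z(u)=\mathrm{Leb}\big(D_z\cap(s,u]\big),\qquad \tau_z(c)=\min\{u:a_z(u)\geq c\},
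\]
with $\min\emptyset=\infty$. The clock $a_z$ measures the error of the majority against $z$. It is continuous, so $\tau_z$ is strictly increasing where it is finite. By construction,
\begin{equation}\label{eq:clock}
\sum_iw_i\one\{u\in D_{y^i}\}\leq\frac12,\qquad |a_z(u)-a_{z'}(u)|\leq\int_s^u|\xi_z-\xi_{z'}|.
\end{equation}
Define a probability measure on $[s,\Lambda]$ by
\[
\mathsf m=\sum_{l\geq1}\frac1{l(l+1)}\sum_iw_i\,\delta_{\tau_{y^i}(l)\wedge\Lambda}.
\]
Let $Q(\alpha)=\min\{u:\mathsf m([s,u])\geq\alpha\}$ for $0<\alpha<1$, and put $Q(0)=s$ and $Q(1)=\Lambda$. A dyadic interval $I=(\alpha,\beta]\subset(0,1]$ has \emph{generation} $j$ if its length is $2^{-j}$. Its \emph{cell} is $(Q(\alpha),Q(\beta)]$, and its \emph{open cell} is $O(I)=(Q(\alpha),Q(\beta))$. The cells of the two halves of $I$ partition the cell of $I$. Since $\mathsf m(O(I))\leq\beta-\alpha$, every $I$ of generation $j$ satisfies
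\begin{equation}\label{eq:cell}
\sum_iw_i\one\{\tau_{y^i}(l)\in O(I)\}\leq l(l+1)2^{-j},\qquad l\in\N.
\end{equation}

\paragraph{Messages.}
Each stage has its own independent seed. It consists of thresholds $c_j$, uniform on $(j,j+1)$, and points $V_j$, uniform on $(0,\Lambda]$, for $j\geq1$, all independent. Set $c_0=0$.

For a path $z$, start with $I_0=(0,1]$ and the deadline $e_0=\Lambda$. For $j=1,2,\dots$ proceed as follows.
\begin{itemize}
\item If $a_z(e_{j-1})<c_j$, stop and set $J=j-1$.
\item Otherwise $\tau_z(c_j)$ lies in the cell of $I_{j-1}$. Let $I_j$ be the half of $I_{j-1}$ whose cell contains $\tau_z(c_j)$, and let $e_j$ be the right end of that cell.
\end{itemize}
The procedure stops because $a_z\leq\Lambda$. If $p_j$ denotes the value of $Q$ at the midpoint of $I_{j-1}$, then $I_j$ is the left half exactly when $a_z(p_j)\geq c_j$, and $e_j\in\{p_j,e_{j-1}\}$. The stage ends at time $e_J$, and
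\begin{equation}\label{eq:loss}
c_J\leq a_z(e_J)<J+2.
\end{equation}

If $J=0$, the stage is \emph{final} and there is no message. Otherwise the message consists of $I_J$ and one more symbol. Let $\sigma_z$ be the first index $j$ with $V_j\in D_z\cap(s,\tau_z(1)]$, where $\sigma_z=\infty$ if $a_z(\Lambda)<1$ or if there is no such index. Let $\sigma_*$ be the smallest $w$-median of the $\sigma_{y^i}$. Let $h_z$ be $-1$, $0$ or $1$ according as $\sigma_z$ is smaller than, equal to or larger than $\sigma_*$. The message of $z$ is
\[
M_z=(I_J,h_z)\in\calM:=\{\text{dyadic intervals of generation}\geq1\}\times\{-1,0,1\}.
\]
The times $\tau_z(1),\tau_z(c_1),\dots,\tau_z(c_J)$ are all at most $e_J$. Hence the message is known when the stage ends:
\begin{equation}\label{eq:stop}
\text{if $\xi_{z'}=\xi_z$ on $(s,e_J]$, then $z'$ has the same $J$, $e_J$ and message as $z$.}
\end{equation}

\paragraph{Updating the weights.}
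Each codeword assigns a likelihood to every message. Most of its mass goes to the message that it would send itself, and the rest to messages with a similar end time. Let $(I,h)\in\calM$, let $J$ be the generation of $I$, and let $I_j$ be its ancestor of generation $j$. With a parameter $q\in(0,1)$, put
\begin{align*}
R_i(I,h)&=\frac1{3J^2(J+1)^2}\sum_{l=1}^J\sum_{j=0}^J2^{j-J}\,\one\big\{j=0\text{ or }\tau_{y^i}(l)\in O(I_j)\big\},\\
P_i(I,h)&=(1-q)\,\one\{M_{y^i}=(I,h)\}+qR_i(I,h),\qquad \bar P=\sum_iw_iP_i.
\end{align*}
For fixed $l$ and $j$, at most one interval of generation $j$ satisfies the condition in $R_i$, and it has $2^{J-j}$ descendants of generation $J$. Thus $\sum_\calM R_i\leq\sum_J1/(J(J+1))=1$. So $P_i$ and $\bar P$ are positive and have total mass at most one. After the message $M$, the next stage starts at the right end of the cell named by $M$, with weights $w_iP_i(M)/\bar P(M)$.

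The following lemma says that the message of $x$ is unlikely under $\bar P$, but not much penalized by a codeword close to $x$.

\begin{lemma}\label{lem:stage}
Fix $(s,w)$, a path $x\in B_1$ and a codeword $y=y^i$. Let $J,I_j,e_j,p_j$ be the quantities of $x$, and set $\Delta=\int_s^{e_J}|\xi_x-\xi_y|$.
\begin{enumerate}[(a)]
\item Almost surely on $\{J\geq1\}$, we have $\bar P(M_x)\leq2^{-J/9}$.
\item On $\{J\geq1\}$, we have $R_i(M_x)\geq2^{-2\Delta}/\big(24J^2(J+1)^2\big)$.
\item For all $b\in\N$ and $\zeta>0$, we have $\sP\big(1\leq J\leq b,\ \Delta\leq\zeta,\ M_y\neq M_x\big)\leq10b\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:cell}, $\sum_{i'}w_{i'}R_{i'}(M_x)\leq2^{-J}/3$. It remains to bound the total weight of the codewords $z$ with $M_z=M_x$.

This weight is at most $1/2$. For $h_x=\pm1$ this follows from the definition of a median. For $h_x=0$, we have $\sigma_*=\sigma_x<\infty$ almost surely, all these codewords satisfy $V_{\sigma_*}\in D_z$, and \eqref{eq:clock} applies.

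These codewords also satisfy $\tau_z(c_{J-1})<\tau_z(J)<\tau_z(c_J)$, and the outer two times lie in the closure of the cell of $I_{J-1}$. So $\tau_z(J)\in O(I_{J-1})$, and by \eqref{eq:cell} their weight is at most $J(J+1)2^{1-J}$. Finally, $1/2\leq2^{-J/9}$ for $J\leq9$, and $J(J+1)2^{1-J}\leq2^{-J/9}$ for $J\geq9$.

\smallskip
(b) Let $\kappa=\lceil\Delta\rceil$. It suffices to find a term of the double sum that is at least $2^{-2\kappa-1}\geq2^{-2\Delta}/8$. If $J\leq2\kappa+1$, take $j=0$. Otherwise take $j=J-2\kappa-1\geq1$ and $l=J-\kappa$. By \eqref{eq:clock},
\[
a_y(\tau_x(c_j))\leq c_j+\Delta<l<c_J-\Delta\leq a_y(\tau_x(c_J)).
\]
So $\tau_y(l)$ lies strictly between $\tau_x(c_j)$ and $\tau_x(c_J)$. Both times belong to the cell of $I_j$, whence $\tau_y(l)\in O(I_j)$.

\smallskip
(c) We exclude two events. The first is that, for some $j\leq\min(J,b)+1$, the threshold $c_j$ is within $\zeta$ of $a_x(e_{j-1})$ or of $a_x(p_j)$. These two numbers, and whether step $j$ is reached, are determined by $c_1,\dots,c_{j-1}$. So this event has probability at most $4(b+1)\zeta$.

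The second event is that $a_x(\Lambda)\geq1$, $a_y(\Lambda)\geq1$, $\int_s^{\tau_x(1)}|\xi_x-\xi_y|\leq\zeta$, and $\sigma_x\neq\sigma_y$. The first three conditions are not random. Suppose that they hold, and let $S_z=D_z\cap(s,\tau_z(1)]$ and $S'=D_y\cap(s,\tau_x(1)]$. The sets $S_x$ and $S_y$ have measure one, and $\mathrm{Leb}(S_x\triangle S')\leq\zeta$. Since $S'$ and $S_y$ are nested, also $\mathrm{Leb}(S'\triangle S_y)\leq\zeta$. Now $\sigma_x\neq\sigma_y$ requires the first point $V_j$ in $S_x\cup S_y$ to fall in $S_x\triangle S_y$, which has probability at most $2\zeta$.

Suppose that neither event occurs, that $1\leq J\leq b$, and that $\Delta\leq\zeta$. The run of $x$ consists of the tests ``$a_x(u)\geq c_j$'' for $j\leq J$ and $u\in\{e_{j-1},p_j\}$, and for $j=J+1$ and $u=e_J$. If $u\leq e_J$, then $|a_x(u)-a_y(u)|\leq\zeta<|a_x(u)-c_j|$, so the test has the same outcome for $y$. In particular $a_y(e_J)\geq c_J$, because $e_J\in\{e_{J-1},p_J\}$. If $u>e_J$, then $j\leq J$, and both $a_x(u)$ and $a_y(u)$ are at least $c_J\geq c_j$. Hence $y$ produces the same interval $I_J$. The first three conditions of the second event now hold, so $\sigma_x=\sigma_y$ and $M_y=M_x$. The claim follows from $4(b+1)+2\leq10b$.
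\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
\emph{Parameters.} Let $\eta=\eps/100$ and $q=1-2^{-\eta}$. Choose $b=b(\eps)\in\N$ such that
\begin{equation}\label{eq:b}
\log_2\big(24J^2(J+1)^2/q\big)\leq\eta J\qquad\text{for all }J\geq b.
\end{equation}
Repeat codewords until there are $2^L$ of them, where $L=\lceil\log_2N\rceil+2b$. Set $\gamma=140L/r$.

\smallskip
\emph{The map.} The first stage starts at $s=0$ with uniform weights. Given the seeds, a sequence of $m$ messages determines the data $(s,w)$ of the first $m+1$ stages. Let $\pi_m$ be the product of the $m$ numbers $\bar P(M)$ along this sequence. By the update rule,
\begin{equation}\label{eq:bayes}
\pi_m=2^{-L}\sum_i\ \prod_{\text{stages}\,\leq m}P_i(M).
\end{equation}
For an input $x$, let $g_x$ be equal to the current majority $\bar\xi$ on the interval $(s,e_J]$ of each stage. We make one exception. If the $m$-th message would give $m>12L$ or $\pi_m<2^{-(1+\eps/2)L}$, we discard it and follow the current majority until $\Lambda$. Set $\Phi(x)=\mathrm{De}(g_x)$.

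The function $g_x$ is determined by the seeds and the sequence of accepted messages. For each $m$, the numbers $\pi_m$ of all sequences of length $m$ sum to at most one. Hence the size of $\Phi$ is at most $(12L+1)2^{(1+\eps/2)L}\leq CN^{1+\eps}$.

To check causality, suppose that $\xi_x=\xi_{x'}$ on $(0,u]$, and consider a stage that both inputs enter with the same messages. If it ends by time $u$ for one of them, then by \eqref{eq:stop} it ends in the same way for both. Otherwise both outputs equal $\bar\xi$ on $(s,u]$. By induction, $g_x=g_{x'}$ on $(0,u]$. So $\Phi$ is causal.

\smallskip
\emph{The error.} Fix $x$, let $y=y^i$ be a nearest codeword, and let $\zeta$ satisfy
\[
140\,b\,\dist(x,\calC)/r\leq\zeta,\qquad 0<\zeta\leq\min\big(\eta,\,1/(360b^2)\big).
\]
If there is no such $\zeta$, then \eqref{eq:one} is trivial for large $C$. Consider the run of $x$ in which no message is discarded. Its stages are disjoint, so \eqref{eq:code} gives $\sum\Delta\leq\gamma\dist(x,\calC)\leq\zeta L/b$.

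Call a stage \emph{unlucky} if the event in Lemma~\ref{lem:stage}(c) occurs. In every non-final stage,
\begin{equation}\label{eq:penalty}
-\log_2P_i(M_x)\leq\eta J+2\Delta+\eta b\Big(\frac\Delta\zeta+\one\{\text{unlucky}\}\Big).
\end{equation}
Indeed, if $M_y=M_x$, the left side is at most $\eta$. If $J>b$, it is at most $\eta J+2\Delta$ by Lemma~\ref{lem:stage}(b) and \eqref{eq:b}. In the remaining case it is at most $\eta b+2\Delta$, and either $\Delta>\zeta$ or the stage is unlucky.

Let $G$ be the event that fewer than $m_0=\lceil L/b\rceil$ of the first $12L$ stages are unlucky. Given the earlier seeds, each stage is unlucky with probability at most $10b\zeta$. Therefore
\begin{equation}\label{eq:G}
\sP(G^c)\leq\binom{12L}{m_0}(10b\zeta)^{m_0}\leq(360b^2\zeta)^{L/b}.
\end{equation}
Suppose that $G$ occurs and that the first $m\leq12L$ stages are non-final. Let $\Sigma_m\geq m$ be the sum of their values of $J$. Lemma~\ref{lem:stage}(a), \eqref{eq:bayes} and \eqref{eq:penalty} give, almost surely,
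\[
\frac{\Sigma_m}9\leq-\log_2\pi_m\leq L+\eta\Sigma_m+4\eta L.
\]
Since $\eta\leq1/100$, this implies $\Sigma_m\leq11L$ and $-\log_2\pi_m\leq(1+15\eta)L\leq(1+\eps/2)L$. So there are at most $11L$ non-final stages, and $\Phi$ discards none of their messages. By \eqref{eq:loss}, a non-final stage contributes at most $3J$ to $\int|\xi_x-g_x|$, and the final stage at most $2$. The total is at most $35L$, and \eqref{eq:decode} yields $\|x-\Phi(x)\|\leq r$.

Finally, let $\zeta$ decrease to $140\,b\dist(x,\calC)/r$ in \eqref{eq:G}, and use $L/b\geq2+(\log N)/b$.
\end{proof}

\subsection{Combining scales}
A Wasserstein bound controls the distance to a codebook only on average. We therefore need one map that serves paths at all distances from the codebook.

\begin{proposition}\label{prop:multi}
Let $\eps\in(0,1)$, $k\in\N$ and $\lambda\geq2$. For every codebook $\calC$ of $N$ paths, there is a random causal map $\Phi\colon B_1\to B_1$ of size at most $(CN^{1+\eps})^k$ such that
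\[
\E\|x-\Phi(x)\|\leq10\lambda^{-k}+C\lambda\dist(x,\calC)\qquad\text{for all }x\in B_1.
\]
The constant $C$ depends only on $\eps$.
\end{proposition}
\begin{proof}
Set $r_j=\lambda^{j-k-1}$ for $1\leq j\leq k+1$. For $j\leq k$, let $\Phi_j$ be the map of Proposition~\ref{prop:one} with radius $r_j$, and let $C_0$ be its constant. Put $\Phi_{k+1}=\Psi_{k+1}=0$, and define downwards
\[
\Psi_j=\Psi_{j+1}+\Pi_{2r_{j+1}}(\Phi_j-\Psi_{j+1}),\qquad \Phi=\Pi_1\circ\Psi_1.
\]
The map $\Phi$ is causal. It is a function of $(\Phi_1,\dots,\Phi_k)$, which gives the bound on its size.

Say that level $j$ fails if $\|x-\Phi_j(x)\|>r_j$. Level $k+1$ never fails. Let $j$ be the largest failing level, with $j=0$ if there is none. For $j<l\leq k$ we have $\|\Phi_l(x)-\Phi_{l+1}(x)\|\leq2r_{l+1}$. These truncations are therefore inactive, and $\Psi_{j+1}(x)=\Phi_{j+1}(x)$. Hence
\[
\|x-\Psi_1(x)\|\leq r_{j+1}+\sum_{l=1}^j2r_{l+1}\leq5r_{j+1}.
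\]
With $a=C_0\dist(x,\calC)$, level $j$ fails with probability at most $\min(1,a^2/r_j^2)$. Summing two geometric series, we obtain
\[
\E\|x-\Psi_1(x)\|\leq5r_1+5\lambda\sum_{j=1}^k\min\big(r_j,a^2/r_j\big)\leq5\lambda^{-k}+20\lambda a.
\]
The last truncation costs a factor $2$, by \eqref{eq:trunc}.
\end{proof}

This already compares scenario trees with scenario fans.

\begin{corollary}\label{cor:trees}
Let $\mu,\nu\in\calP(B_1)$ and $\delta\in(0,1]$. Suppose that $\nu$ has at most $N$ atoms and that $\W_1(\mu,\nu)\leq\delta$. Then, for all $k\in\N$ and $\eps\in(0,1)$, some law $\nu'$ with at most $(CN^{1+\eps})^k$ atoms satisfies $\CW_1(\mu,\nu')\leq C\delta^{k/(k+1)}$, where $C=C(\eps)$.
\end{corollary}
\begin{proof}
Take the atoms of $\nu$ as the codebook, so that $\int\dist(x,\calC)\,\mu(dx)\leq\delta$. Apply Proposition~\ref{prop:multi} with $\lambda=2\delta^{-1/(k+1)}$, fix a seed for which $\Lrec$ is at most its mean, and set $\nu'=\Phi_\#\mu$.
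\end{proof}

\subsection{Sample-based guarantees}
We can now prove \eqref{eq:intro}. The generator needs no information about $\mu$, not even the value of $\delta_N(\mu)$.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $C=C(\eps)$ such that the following holds. For all $d,T,k,N,n\in\N$, there is a generator based on $n$ paths such that, for every $\mu\in\calP(B_1)$,
\[
\E\big[\CW_1(\mu,\mugen)\big]\leq\E[\calE]\leq C\,\delta_N(\mu)^{\frac k{k+1}}+\sqrt{\frac{(CN^{1+\eps})^k}{n}}.
\]
\end{theorem}
\begin{proof}
Since $\calE\leq4$, we may assume that $n\geq3N$. Let $n'=\lfloor n/3\rfloor$, and form three disjoint groups of $N$, $n'$ and $n'$ paths.

The first group is the codebook $\calC$. The number $D=\int\dist(x,\calC)\,\mu(dx)$ is at most the $\W_1$-distance from $\mu$ to any law on $\calC$, so $\E[D]\leq\delta_N(\mu)$.

Let $D_1,\dots,D_{n'}\in[0,2]$ be the distances to $\calC$ of the paths in the second group, and set
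\[
\widehat D=\frac{2+D_1+\dots+D_{n'}}{n'+1}\in(0,2],\qquad\lambda=4\widehat D^{-1/(k+1)}\geq2.
\]
Then $\E[\widehat D\,|\,\calC]\leq D+2/n'$. If $D_0$ is the distance to $\calC$ of one more independent path, exchangeability gives, with $0/0=0$,
\[
\E\big[D/\widehat D\,\big|\,\calC\big]=\E\big[D_0/\widehat D\,\big|\,\calC\big]\leq(n'+1)\,\E\Big[\frac{D_0}{D_0+\dots+D_{n'}}\,\Big|\,\calC\Big]\leq1.
\]
Let $\Phi$ be the map of Proposition~\ref{prop:multi} for $\calC$, $\lambda$ and $\eps/3$. By Jensen's inequality,
\[
\E[\Lrec]\leq C\,\E\Big[\widehat D^{\frac k{k+1}}+D^{\frac k{k+1}}\big(D/\widehat D\big)^{\frac1{k+1}}\Big]\leq C\,\delta_N(\mu)^{\frac k{k+1}}+\frac C{\sqrt n}.
\]

Define $\mugen$ from $\Phi$ and the third group. The size of $\Phi$ is at most $M=(CN^{1+\eps/3})^k$, and $M\log_2M\leq CM^{1+\eps/3}$. As $(1+\eps/3)^2\leq1+\eps$, the claim follows from \eqref{eq:E} and Lemma~\ref{lem:tree}.
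\end{proof}

If all paths are close to a small codebook, one scale suffices and the bound becomes linear in $\delta$.

\begin{theorem}\label{thm:cover}
Let $\eps\in(0,1)$, $\delta>0$ and $N\geq\delta^{-\eps}$. There is a generator based on $n$ paths such that
\[
\E\big[\CW_1(\mu,\mugen)\big]\leq\E[\calE]\leq C\delta+C\sqrt{\frac{N^{1+\eps}}n},\qquad C=C(\eps),
\]
for every $\mu\in\calP(B_1)$ whose support can be covered by $N$ balls of radius $\delta$. The balls need not be known.
\end{theorem}
\begin{proof}
We may assume that $n\geq2N$. Go through the first $n'=\lfloor n/2\rfloor$ paths, and keep a path if its distance to each path kept so far exceeds $2\delta$. The support splits into $N$ Borel pieces of diameter at most $2\delta$, so at most $N$ paths are kept. Repeat them to get a codebook $\calC$ of $N$ paths. If a piece contains one of the $n'$ paths, all its points are within $4\delta$ of $\calC$. With $p$ running over the masses of the pieces,
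\[
\E\big[\mu(\dist(\cdot,\calC)>4\delta)\big]\leq\sum p(1-p)^{n'}\leq N/n'.
\]
Apply Proposition~\ref{prop:one} with $\eps/2$ and $r=4\delta C_0\exp(C_0/\eps)$, where $C_0=C(\eps/2)$. For $\dist(x,\calC)\leq4\delta$, the right side of \eqref{eq:one} is at most $N^{-1/\eps}\leq\delta$. Thus $\E[\Lrec]\leq r+2\delta+2N/n'$. Define $\mugen$ from the remaining paths and use Lemma~\ref{lem:tree}.
\end{proof}

\begin{example}[Intrinsic dimension]\label{ex:dim}
Suppose that, for all $\delta\in(0,1]$, the support of $\mu$ is covered by $A\delta^{-s}$ balls of radius $\delta$, where $s\geq1$. This is the case if the data are the image of an $s$-dimensional bounded latent variable under a Lipschitz decoder, which need not be causal. Choosing $\delta=n^{-1/(s+2)}$ in Theorem~\ref{thm:cover} gives, for every $\eps>0$,
\[
\E\big[\CW_1(\mu,\mugen)\big]\leq C(A,s,\eps)\,n^{-\frac1{s+2}+\eps},
\]
whatever $d$ and $T$ are. Proposition~\ref{prop:dim} shows that the exponent $1/(s+2)$ is optimal.
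\end{example}

\section{Optimality}
\label{sect.opt}
The lower bounds of this section hold for all generators, including those whose output has infinite support. We start with an elementary form of Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $A$ be a finite set and let $\theta$ be uniform on $\{0,1\}^A$. Let $u_\theta$ be the uniform law on $\{(a,\theta(a)):a\in A\}$. Suppose that $f\colon A\times\{0,1\}\to\R$ is computed from $n\leq|A|/2$ i.i.d.\ draws from $u_\theta$ and from independent randomness. Then $\E\|f-u_\theta\|_{\ell^1}\geq1/2$.
\end{lemma}
\begin{proof}
Condition on the draws and the additional randomness. At least $|A|/2$ elements $a$ have not been drawn, and for each of them $\theta(a)$ is a fair coin. The two possible restrictions of $u_\theta$ to $\{a\}\times\{0,1\}$ are at $\ell^1$-distance $2/|A|$. So each such $a$ contributes at least $1/|A|$ to the expectation.
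\end{proof}

\subsection{The staircase}
The hard laws consist of a cascade of shocks, each larger and rarer than the previous one. A Wasserstein approximation may keep only the last shock. A causal approximation does not know which shock is the last, so it has to reproduce all of them, and hence their joint law.

\begin{theorem}\label{thm:lower}
For every $k\in\N$ there is $c_k>0$ such that the following holds. Let $\delta\in(0,1]$ and $n,N\in\N$ satisfy $n\leq c_k(\delta^2N)^{k+1}$. Then, for $d=1$ and some $T$, every generator based on $n$ paths satisfies
\[
\E\big[\CW_1(\mu,\mugen)\big]\geq c_k\,\delta^{\frac k{k+1}}
\]
for some $\mu\in\calP(B_1)$ with $\delta_N(\mu)\leq\delta$.
\end{theorem}
\begin{proof}
\emph{The laws.} Let $m$ be the largest even integer with $(k+1)m\leq\delta^2N$. If $c_k$ is small enough, then $m\geq2$ and $n\leq m^{k+1}/4$. Divide $T=(k+1)m$ dates into $k+1$ consecutive periods of length $m$. Set
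\[
\lambda=2(k/\delta)^{1/(k+1)},\qquad h_j=\tfrac12\lambda^{j-k-1},\qquad p_j=\lambda^{1-j},\qquad1\leq j\leq k+1,
\]
so that $\sum_jh_j\leq1$ and $p_jh_j=\lambda^{-k}/2$.

By pairing the values of the last coordinate, identify $\{1,\dots,m\}^{k+1}$ with $A\times\{0,1\}$, where $|A|=m^{k+1}/2$. For $\theta\in\{0,1\}^A$, let $I=(I_1,\dots,I_{k+1})$ have law $u_\theta$. Let $K\in\{1,\dots,k+1\}$ be independent of $I$, with $\sP(K\geq j)=p_j$. The path $X$ takes the value $h_j$ at the $I_j$-th date of period $j$ for each $j\leq K$, and is zero elsewhere. Let $\mu_\theta\in\calP(B_1)$ be its law.

\smallskip
\emph{The Wasserstein rate.} Let $X'$ keep only the shock in period $K$. Then
\[
\E\|X-X'\|=\sum_{j=1}^kp_{j+1}h_j=\tfrac k2\lambda^{-k-1}\leq\delta/8.
\]
The path $X'$ takes at most $T$ values, at mutual distances at most $1$. The empirical measure of $N$ copies of $X'$ therefore has expected $\W_1$-error at most $\frac12\sqrt{T/N}\leq\delta/2$. By the triangle inequality, $\delta_N(\mu_\theta)\leq\delta/8+\delta/2+\delta/8\leq\delta$.

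\smallskip
\emph{The causal distance.} In period $j$, the path $X$ shows one of $m+1$ patterns: no shock, labeled $0$, or a shock at date $i\in\{1,\dots,m\}$, labeled $i$. These patterns are at mutual distances at least $h_j$. For any path $y$, let $\hat I_j(y)$ be the label of the pattern nearest to $y$ in period $j$, with ties broken in a fixed way. For a law $\nu$, define
\[
f_\nu(i)=\nu(\hat I=i)/p_{k+1},\qquad i\in\{1,\dots,m\}^{k+1}.
\]
We claim that
\begin{equation}\label{eq:key}
\|f_\nu-u_\theta\|_{\ell^1}\leq12\lambda^k\,\CW_1(\mu_\theta,\nu).
\end{equation}
Let $(X,Y)$ be a causal coupling of $\mu_\theta$ and $\nu$, and let $F_j=\{\hat I_j(Y)\neq\hat I_j(X)\}$. On $F_j$, the two paths differ by at least $h_j/2$ in period $j$. Hence
\begin{equation}\label{eq:alpha}
\alpha:=\sum_{j=1}^{k+1}\frac{\sP(F_j)}{p_j}=4\lambda^k\sum_{j=1}^{k+1}\frac{h_j}2\,\sP(F_j)\leq4\lambda^k\,\E\|X-Y\|.
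\end{equation}
By causality,
\[
\sP\big(K=k+1\,\big|\,X_{1:jm},Y_{1:jm}\big)=\sP\big(K=k+1\,\big|\,X_{1:jm}\big)=\frac{p_{k+1}}{p_j}\one\{K\geq j\}.
\]
So $\sP(F_j,\,K=k+1)\leq p_{k+1}\sP(F_j)/p_j$, and summing over $j$ gives $\sP(K=k+1,\,\hat I(Y)\neq I)\leq p_{k+1}\alpha$. Since $p_{k+1}u_\theta(i)=\sP(K=k+1,\,I=i)$, we obtain
\[
p_{k+1}\|f_\nu-u_\theta\|_{\ell^1}\leq2\,\sP\big(K=k+1,\,\hat I(Y)\neq I\big)+\sP\big(K\leq k,\,\hat I_{k+1}(Y)\neq0\big)\leq3p_{k+1}\alpha.
\]
Here we used that the last event is contained in $F_{k+1}$. Together with \eqref{eq:alpha}, this proves \eqref{eq:key}.

\smallskip
\emph{Conclusion.} A sample from $\mu_\theta$ can be simulated from a sample from $u_\theta$, and $n\leq|A|/2$. Apply Lemma~\ref{lem:assouad} to $f_{\mugen}$. By \eqref{eq:key}, some $\theta$ satisfies
\[
\E\big[\CW_1(\mu_\theta,\mugen)\big]\geq\frac{\lambda^{-k}}{24}\geq\frac{\delta^{k/(k+1)}}{24\,k\,2^k}.\qedhere
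\]
\end{proof}

Define the minimax causal error, given the Wasserstein rate, by
\[
\calR(n,N,\delta)=\sup_{d,T}\ \inf_{\text{generators}}\ \sup\Big\{\E\big[\CW_1(\mu,\mugen)\big]:\mu\in\calP(B_1),\ \delta_N(\mu)\leq\delta\Big\},
\]
where the generators use $n$ paths.

\begin{corollary}\label{cor:stair}
Let $\rho>1$ be a non-integer. There are $c,C>0$, depending only on $\rho$, such that for all $\delta\in(0,1]$ and $N\geq(2/\delta)^C$,
\[
c\,\delta^{\frac{\lfloor\rho\rfloor}{\lfloor\rho\rfloor+1}}\leq\calR\big(\lceil N^\rho\rceil,N,\delta\big)\leq C\,\delta^{\frac{\lfloor\rho\rfloor}{\lfloor\rho\rfloor+1}}.
\]
\end{corollary}
\begin{proof}
Let $k=\lfloor\rho\rfloor$, and choose $\eps\in(0,1)$ with $(1+\eps)k<\rho$. For $C$ large, the second term in Theorem~\ref{thm:main} is at most $\delta$. Since $\rho<k+1$, the hypothesis of Theorem~\ref{thm:lower} holds as well.
\end{proof}

\begin{remark}
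Corollary~\ref{cor:trees} is sharp in the same sense. For every even $m$, the law $\mu_\theta$ is within $\W_1$-distance $\delta$ of a law with $(k+1)m$ atoms. If $\nu$ has at most $m^{k+1}/4$ atoms, then $f_\nu$ vanishes on half of the support of $u_\theta$, and \eqref{eq:key} gives $\CW_1(\mu_\theta,\nu)\geq\lambda^{-k}/24$. So the staircase also describes the number of scenarios needed when $\mu$ is known.
\end{remark}

\subsection{Laws on a given set of paths}
For the class of all laws on a set, Theorem~\ref{thm:cover} competes with every Wasserstein estimator.

\begin{corollary}\label{cor:sets}
Let $S\subset B_1$ be closed, and let $\delta,\eps\in(0,1)$. Suppose that some generator based on $N$ paths has expected $\W_1$-error at most $\delta$ for all $\mu\in\calP(S)$. Then some generator based on at most $CN^{1+\eps}\delta^{-2-\eps}$ paths has expected $\CW_1$-error at most $C\delta$ for all $\mu\in\calP(S)$. The constant $C$ depends only on $\eps$.
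\end{corollary}
\begin{proof}
Suppose that $S$ contains $4N$ paths at mutual distances larger than $9\delta$. Label them by $A\times\{0,1\}$ with $|A|=2N$, and view $u_\theta$ as a law on $S$. Let $f_\nu$ be the image of $\nu$ under rounding to the nearest of these paths. Then $\|f_\nu-u_\theta\|_{\ell^1}\leq4\W_1(u_\theta,\nu)/(9\delta)$. By Lemma~\ref{lem:assouad}, the expected $\W_1$-error is at least $9\delta/8$ for some $\theta$, a contradiction. Hence $S$ is covered by $4N$ balls of radius $9\delta$. Apply Theorem~\ref{thm:cover} with $\eps/2$, radius $9\delta$ and $\lceil4N\delta^{-\eps/2}\rceil$ balls.
\end{proof}

On a bounded set of dimension $s\geq3$, Wasserstein accuracy $\delta$ takes $O(\delta^{-s})$ paths \cite{Dud69}. The next proposition shows that causal accuracy $\delta$ can take order $\delta^{-s-2}$ paths. So neither the factor $\delta^{-2}$ in Corollary~\ref{cor:sets} nor the exponent in Example~\ref{ex:dim} can be improved.

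\begin{proposition}\label{prop:dim}
Let $d=s\in\N$ and $T=2$. Fix a unit vector $v$, and let $S=\{a\in\R^s:|a|\leq1/2\}\times\{-v/2,v/2\}$. There is $c(s)>0$ such that every generator based on $n$ paths satisfies $\E[\CW_1(\mu,\mugen)]\geq c(s)\,n^{-1/(s+2)}$ for some $\mu\in\calP(S)$.
\end{proposition}
\begin{proof}
For $\delta\leq1/2$, choose $m\geq(2\delta)^{-s}$ points $a_1,\dots,a_m$ in the ball, at mutual distances at least $\delta$. For $\theta\in\{-1,1\}^m$, let $\mu_\theta$ be the law of $X=(a_I,Zv/2)$, where $I$ is uniform and $Z\in\{-1,1\}$ satisfies $\E[Z|I]=\delta\theta_I$.

Let $(X,Y)$ be a causal coupling of $\mu_\theta$ and $\nu$. Let $\hat I$ be the index of the point nearest to $Y_1$, and let $\hat Z\in\{-1,1\}$ be the sign of $\langle v,Y_2\rangle$. The numbers $f_\nu(i)=\E[\hat Z\one\{\hat I=i\}]$ depend only on $\nu$. By causality, $\E[Z\one\{\hat I=i\}]=\delta\,\E[\theta_I\one\{\hat I=i\}]$. Therefore
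\[
\sum_{i=1}^m\Big|f_\nu(i)-\frac{\delta\theta_i}m\Big|\leq2\,\sP(\hat Z\neq Z)+2\delta\,\sP(\hat I\neq I)\leq4\,\E\|X-Y\|.
\]
If $\theta$ and $\theta'$ differ in one coordinate, the relative entropy of $\mu_\theta^{\otimes n}$ with respect to $\mu_{\theta'}^{\otimes n}$ is $\frac nm\delta\log\frac{1+\delta}{1-\delta}\leq3n\delta^2/m$. For $n\leq m/(6\delta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $\theta$ and $\nu=\mugen$, each term on the left then has mean at least $\delta/(2m)$. So the expected causal error is at least $\delta/8$ for some $\theta$. The choice $\delta=(6\cdot2^sn)^{-1/(s+2)}$ satisfies both conditions on $\delta$.
\end{proof}

\section{Causal robustness}
\label{sect.rob}

\subsection{Back-testing}
Let $\calQ(x,h)$ be the measurable cost of a sequence of controls $h=(h_1,\dots,h_T)$ along the path $x$. A strategy $H$ is \emph{adapted} if $H_t(x)$ is a measurable function of $x_{1:t}$, and its expected cost is $V(H,\mu)=\int\calQ(x,H(x))\,\mu(dx)$.

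For Lipschitz costs that are convex in $h$, \cite[Theorem~3.1]{AEH24} transfers a strategy from $\mugen$ to $\mu$ through an optimal causal coupling, which depends on the unknown law $\mu$. Our generators come with a causal map $\Phi$ that is computed from the data. A strategy $G$ found on the synthetic paths can therefore be run on real paths, as the adapted strategy $G\circ\Phi$.

\begin{corollary}\label{cor:rob}
Let $\Phi$, $\mugen$ and $\calE$ be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:cover}. Simultaneously for all costs $\calQ$ that are bounded by $L$ and $L$-Lipschitz in $x$, and for all adapted strategies $G$,
\[
\big|V(G\circ\Phi,\mu)-V(G,\mugen)\big|\leq L\,\calE.
\]
If moreover $V(G,\mugen)\leq V(H,\mugen)$ for a strategy $H$ such that $x\mapsto\calQ(x,H(x))$ is $L'$-Lipschitz, then
\[
V(G\circ\Phi,\mu)\leq V(H,\mu)+(L+L')\,\calE.
\]
\end{corollary}
\begin{proof}
The Lipschitz property gives $|V(G\circ\Phi,\mu)-V(G,\murec)|\leq L\Lrec$. Boundedness gives $|V(G,\murec)-V(G,\mugen)|\leq2L\,\AV(\murec,\mugen)$. This proves the first claim. For the second, note that $V(H,\mugen)\leq V(H,\mu)+L'\W_1(\mu,\mugen)$ and $\W_1(\mu,\mugen)\leq\calE$.
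\end{proof}

The cost and the strategy may thus be chosen after inspecting the synthetic data. No convexity is needed, and the complexity of $G$ is unrestricted.

\subsection{The uniform norm}
Payoffs of American and lookback options are naturally Lipschitz for the norm $\|x\|_\infty=\max_t|x_t|$. Our results carry over to this norm at the cost of an iterated logarithm.

\begin{theorem}\label{thm:sup}
Replace $\|\cdot\|$ by $\|\cdot\|_\infty$ in the definitions of $B_1$, $\W_1$, $\CW_1$, $\delta_N$ and $\calE$. Then Theorems~\ref{thm:main} and~\ref{thm:cover} hold with the first term of each bound multiplied by $\log\log(N+3)$, and Theorem~\ref{thm:lower} holds with a smaller $c_k$.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{thm:lower}, the bound on $\delta_N(\mu_\theta)$ persists because $\|\cdot\|_\infty\leq\|\cdot\|$. The patterns in period $j$ remain $h_j$ apart, so \eqref{eq:alpha} loses at most a factor $k+1$.

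For the upper bounds we need a replacement for Proposition~\ref{prop:one}. We may assume that $N\geq2$. Let $j_0=\lceil\log_{1+\eps}\log_2N\rceil$, $\Gamma=4j_0+2$ and $a>0$. We construct a causal map $\Phi$ of size at most $N^{1+\eps}$ such that
\begin{equation}\label{eq:sup}
\|x-\Phi(x)\|_\infty\leq(\Gamma+1)a\qquad\text{whenever }\min_i\|x-y^i\|_\infty\leq a.
\end{equation}

We maintain a nonempty set $S$ of indices, initially $\{1,\dots,N\}$. At date $t$, suppose that $\{y^i_t:i\in S\}$ has diameter larger than $\Gamma a$. Let $f$ be the distance to one endpoint of a diameter, and let $F_j$ be the fraction of $i\in S$ with $f(y^i_t)\leq2ja$. Then $1/N\leq F_j\leq1-1/N$ for $0\leq j\leq2j_0+1$. We claim that some $j\leq2j_0$ satisfies
\begin{equation}\label{eq:split}
F_{j+1}^{1+\eps}+(1-F_j)^{1+\eps}\leq1.
\end{equation}
Otherwise $F_{j+1}^{1+\eps}>F_j$ and $(1-F_j)^{1+\eps}>1-F_{j+1}$ for all these $j$. The first inequality gives $F_{j_0}\geq1/2$. The second then gives $1-F_{2j_0+1}<1/N$, a contradiction.

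Take the least such $j$. If $f(x_t)\leq(2j+1)a$, keep the indices $i\in S$ with $f(y^i_t)\leq2(j+1)a$. Otherwise keep those with $f(y^i_t)>2ja$. Both options are nonempty proper subsets of $S$, and an index with $|x_t-y^i_t|\leq a$ is never removed. Repeat until the diameter is at most $\Gamma a$. Then output $y^i_t$ for the least $i\in S$ and move to the next date. This map is causal and satisfies \eqref{eq:sup}. By \eqref{eq:split}, a split does not increase the sum of $|S|^{1+\eps}$ over the branches, so there are at most $N^{1+\eps}$ outputs.

Now let $\Pi_R$ project each coordinate on the ball of radius $R$. It is causal and satisfies \eqref{eq:trunc} for $\|\cdot\|_\infty$. In the proof of Proposition~\ref{prop:multi}, use \eqref{eq:sup} with $a=r_j/(\Gamma+1)$ at level $j$. The bound on the failure probabilities then holds with $\Gamma+1\leq C\log\log(N+3)$ in place of $C_0$, and Theorem~\ref{thm:main} follows as before. For Theorem~\ref{thm:cover}, use \eqref{eq:sup} with $a=4\delta$.
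\end{proof}

\begin{remark}
We do not know whether the factor $\log\log N$ is necessary for the uniform norm. We have also not determined the behavior at the steps of the staircase, that is, at integer $\rho$ in Corollary~\ref{cor:stair}.
\end{remark}

\end{document}
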